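\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bV}{{\mathbf V}}
\newcommand{\bW}{{\mathbf W}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\Cov}{\textnormal{Cov}}
\newcommand{\E}{\mathbb{E}}
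\newcommand{\cM}{\mathcal{M}}
\newcommand{\T}{{\rm T}}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{\bf Segmenting High-dimensional Matrix-valued Time Series:\\
A Short Proof of Consistency, with Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{gao2020} segments a matrix-valued time series into uncorrelated groups by an eigenanalysis. The main result there gives convergence rates for the estimated subspaces, and consistency of the grouping rule, for $\alpha$-mixing data of fixed, polynomial or exponential dimension. It assumes moment or tail bounds, separated eigenvalues, sufficiently strong correlations within groups and, when the dimension grows, a sparse transformation. We give one short proof for the three regimes. Its only tool from the theory of mixing processes is the classical covariance inequality: a blocking argument with a single block length replaces both the Fuk--Nagaev inequality of Rio and the Bernstein inequality of Merlev\`ede, Peligrad and Rio, with no loss in the admissible dimensions. Two points of the printed result are false and are corrected. The polynomial rate $\vartheta_n$ cannot be taken below $(n^{-1}\log q)^{1/2}$, where $q$ is the number of columns. Recovering the graph defined by the population eigenvectors also requires eigenvalue gaps inside the groups. We show that no estimator can avoid either obstacle.
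\end{abstract}

\section{Introduction}

A dynamic model for a $p\times q$ matrix observed over time has very many parameters. Their number drops if a linear transformation splits the columns into groups that are uncorrelated at every lag, since each group can then be modelled alone. For vector series, \cite{cgy2018} find such a transformation from the eigenvectors of a matrix built from autocovariances. They group the eigenvectors by a ratio rule of the kind used by \cite{lamyao2012}. \cite{gao2020} carries the method over to matrix series, and \cite{han2024} study a bilinear transformation with the same purpose.

The main result of \cite{gao2020} is one assertion stated in three regimes, as Theorems 1--3. Its proof uses eight lemmas, three of which are referred to \cite{cgy2018} without proof, and a perturbation theorem for invariant subspaces. Most of the difficulty lies in two quoted inequalities. Polynomial dimensions are handled by a Fuk--Nagaev inequality \citep[Theorem 6.2]{rio2017}, which rests on coupling. Exponential dimensions are handled by the inequality of \cite{mpr2011}, whose proof combines coupling with a Cantor-type construction, dyadic induction and adaptive truncation. The introduction of \cite{mpr2011} explains that the first inequality does not reach the range of the second.

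In this paper we prove the result without either inequality. We truncate once, cut time into equal blocks, and divide the exponential of each block sum by its conditional mean. This takes the place of coupling. Inside a block, a telescoping sum and Jensen's inequality suffice, because the assumptions give products of observations a tail exponent of at most one. This takes the place of the Cantor construction. The polynomial and exponential regimes then differ only in the values of three parameters. The whole proof has three lemmas and, beyond elementary probability and linear algebra, quotes only the covariance inequality of \cite{davydov1968}.

Several ingredients are borrowed. Alternating blocks go back to Bernstein. Normalizing exponentials to obtain a supermartingale is standard \citep{freedman1975}, and telescoping of the kind we use appears in \citet[Chapter 2]{rio2017}. The thresholding step is an entrywise form of the argument of \cite{bickel2008}, the eigenvector step is the argument of \cite{yu2015} applied column by column, and the ratio step follows \cite{gao2020}. The bounds in our Lemma~\ref{lm:max} are known through the two inequalities above. Our contribution is their short common proof, which we have not seen elsewhere, and the resulting self-contained proof of the three theorems.

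The theorems cannot be proved exactly as printed, because two points in them are false. First, Theorem 2 of \cite{gao2020} claims a rate faster than $n^{-1/2}$ for some slowly growing $q$. We obtain the printed rate whenever its threshold level $\vartheta_n$ is at least of order $(n^{-1}\log q)^{1/2}$, and we show that the claim fails whenever $\vartheta_n$ is of smaller order. Second, recovery of the graph of correlated eigen-directions is claimed under gaps between groups only, and these gaps do not determine the eigenvectors inside a group. We prove both natural repairs: one keeps the graph and changes the gap, and the other keeps the gap and changes the basis that defines the graph. Some conventions left implicit in the source are listed in Remark~\ref{rm:read}.

Section 2 describes the model and the estimators. Section 3 states the theorems and the counterexamples, and the Appendix contains the proofs. We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $|\bH|_\infty$ for the largest absolute entry of $\bH$, and $\cM(\bH)$ for its column space. For a random variable, $\|\xi\|_{L^s}=(\E|\xi|^s)^{1/s}$. We set $0^0=0$.

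\section{Methodology}

\subsection{Setting and method}

The model and estimators are those of \cite{gao2020}. Let $\bY_t=(y_{ki}^t)$ be a weakly stationary $p\times q$ series with rows $\by_{k:}^t$. Define the $q\times q$ matrices
\[
\bSigma_{y,k,l}(h)=\Cov(\by_{k:}^{t+h},\by_{l:}^t),\qquad
\bSigma_y(h)=\frac1p\sum_{k=1}^p\bSigma_{y,k,k}(h),
\]
and use the subscript $x$ for the same quantities of a latent series $\bX_t$. As in the source, the theory concerns the normalized model
\begin{equation}\label{model}
\bY_t=\bX_t\bA^\T,\qquad \bSigma_y(0)=\bSigma_x(0)=\bI_q,
\end{equation}
in which every $\bSigma_x(h)$ is block-diagonal with $q_1\ge2$ blocks of sizes $l_1,\dots,l_{q_1}$. Thus $\bA=(\bA_1,\dots,\bA_{q_1})$ is orthogonal, where $\bA_j$ has $l_j$ columns. For a fixed $k_0\ge1$, put
\[
\bW_y=\bI_q+\sum_{h=1}^{k_0}\bSigma_y(h)\bSigma_y(h)^\T,
\]
with eigenvalues $\lambda_1\ge\dots\ge\lambda_q$. Each $\cM(\bA_j)$ is invariant under $\bW_y$. Let $\rho_j$ be the distance between the spectra of $\bW_y$ on $\cM(\bA_j)$ and on its orthogonal complement. Throughout, $\varpi_n=\min_j\rho_j>0$. Then $\cM(\bA_j)$ is a sum of eigenspaces, and we write $G_j$ for the set of the $l_j$ indices of its eigenvalues.

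Given $\bY_1,\dots,\bY_n$ with row means $\bar\by_{k:}$, define for $h\ge0$
\[
\wh\bSigma_{y,k,l}(h)=\frac1n\sum_{t=1}^{n-h}(\by_{k:}^{t+h}-\bar\by_{k:})^\T(\by_{l:}^t-\bar\by_{l:}),\qquad
\wh\bSigma_y(h)=\frac1p\sum_{k=1}^p\wh\bSigma_{y,k,k}(h),
\]
and $\wh\bSigma_{y,k,l}(-h)=\wh\bSigma_{y,l,k}(h)^\T$. Let $T_u$ replace by zero all entries of modulus less than $u$, and put
\[
\wh\bS=\bI_q+\sum_{h=1}^{k_0}T_u(\wh\bSigma_y(h))\,T_u(\wh\bSigma_y(h))^\T .
\]
Let $\wh\bGamma_y=(\wh\bv_1,\dots,\wh\bv_q)$ consist of orthonormal eigenvectors of $\wh\bS$, with eigenvalues $\wh\lambda_1\ge\dots\ge\wh\lambda_q$. The source asserts that some permutation of these columns estimates $\bA$. We use the permutation given by $\wh\bA_j=(\wh\bv_i)_{i\in G_j}$.

\subsection{Permutation}

To group the columns from the data, fix $m\ge1$ and a second threshold $v$. Put
\begin{equation}\label{Lhat}
\wh c_{ij,kl}(h)=\wh\bv_i^\T T_v(\wh\bSigma_{y,k,l}(h))\wh\bv_j,\qquad
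\wh L(i,j)=\max_{|h|\le m}\max_{k,l}
\frac{|\wh c_{ij,kl}(h)|}{\{\wh c_{ii,kk}(0)\,\wh c_{jj,ll}(0)\}^{1/2}} .
\end{equation}
A ratio with a nonpositive variance estimate may be set to zero. Sort the $q_0=q(q-1)/2$ values with $i<j$ as $\wh L_1\ge\dots\ge\wh L_{q_0}$. For a constant $C_0>0$ and a sequence $\delta_n>0$, let
\[
\wh d=\arg\max_{1\le j<q_0}R_j,\qquad R_j=\frac{\wh L_j+C_0\delta_n}{\wh L_{j+1}+C_0\delta_n}.
\]
The estimated graph $\wh E$ consists of the $\wh d$ pairs with the largest values.

The target graph depends on an orthogonal matrix $\bGamma_y=(\bv_1,\dots,\bv_q)$. Define $L(i,j)$ by (\ref{Lhat}) with $c_{ij,kl}(h)=\bv_i^\T\bSigma_{y,k,l}(h)\bv_j$ in place of $\wh c_{ij,kl}(h)$, and sort these values as $L_1\ge\dots\ge L_{q_0}$. Put
\[
E=\{(i,j):i<j,\ L(i,j)>0\},\qquad d=|E|,\qquad \chi_n=\max\{1,L_1/L_2,\dots,L_{d-1}/L_d\}.
\]
We allow two versions of $\bGamma_y$, each with its own gap $g_n$.
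\begin{description}
\item[Eigenvector version.] Each $\bv_i$ is an eigenvector of $\bW_y$ for $\lambda_i$, and $g_n$ is the least distance between two distinct eigenvalues of $\bW_y$.
\item[Block version.] Each $\bv_i$ with $i\in G_j$ lies in $\cM(\bA_j)$, and $g_n=\varpi_n$.
\end{description}
In either version, $\bGamma_y$ is a measurably chosen matrix of the stated kind nearest to $\wh\bGamma_y$ in Frobenius norm, so $E$ may be random. In the eigenvector version with simple eigenvalues this choice only fixes signs, and $E$ is the nonrandom graph of \cite{gao2020}. With repeated eigenvalues, that graph is not defined until a basis is chosen. All theorems below hold for both versions.

\section{Theoretical properties}

The dimensions and the law of the process may depend on $n$, but the constants in the assumptions may not. Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $n$, $t$, $A\in\sigma(\bY_s:s\le t)$ and $B\in\sigma(\bY_s:s\ge t+k)$. The estimation error is measured by
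\[
D_j=D(\cM(\wh\bA_j),\cM(\bA_j))=\big\{1-l_j^{-1}\textnormal{tr}(\wh\bA_j\wh\bA_j^\T\bA_j\bA_j^\T)\big\}^{1/2}.
\]
Part (i) of each theorem uses the following signal condition, for some sequence $\ve_n>0$ and constant $c_0>0$:
\begin{equation}\label{signal}
P\Big(1\le d<q_0,\ \ L_d\ge\ve_n,\ \ \min_{i,k}c_{ii,kk}(0)\ge c_0\Big)\to1,
\qquad \chi_n/\ve_n=o_p(\delta_n^{-1}).
\end{equation}
Assumptions and theorems are numbered as in \cite{gao2020}.

\subsection{Asymptotic properties for fixed $p$ and $q$}

\begin{assumption}\label{a1}
For some $\gamma>2$ and $K_1$, all entries satisfy $\E|y_{ki}^t-\E y_{ki}^t|^{2\gamma}\le K_1$.
\end{assumption}
\begin{assumption}\label{a2}
$\sum_{k\ge1}\alpha(k)^{1-2/\gamma}<\infty$.
\end{assumption}

\begin{theorem}\label{t1}
Let $p,q$ be fixed, $u=v=0$, and $\varpi_n$ be bounded away from zero. Let Assumptions \ref{a1} and \ref{a2} hold.

(i) If $g_n$ is bounded away from zero and (\ref{signal}) holds with $\delta_n=n^{-1/2}$, then $P(\wh E=E)\to1$.

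(ii) $\max_jD_j=O_p(n^{-1/2})$.
\end{theorem}

When the law does not depend on $n$, both gap conditions follow from $\varpi_n>0$.

\subsection{Asymptotic properties for polynomially growing dimensions}

\begin{assumption}\label{a3}
For some $\iota\in[0,1)$, the entries of $\bA$ satisfy $\max_j\sum_i|a_{ij}|^\iota\le s_1$ and $\max_i\sum_j|a_{ij}|^\iota\le s_2$. Here $s_1$ and $s_2$ may depend on $n$.
\end{assumption}
\begin{assumption}\label{a4}
$\alpha(k)=O(k^{-a})$ for some $a>\gamma/(\gamma-2)$.
\end{assumption}
\begin{assumption}\label{a5}
For $|h|\le m$, the matrices $\bSigma_{x,k,l}(h)$ are block-diagonal with the blocks of model (\ref{model}), and their entries are uniformly bounded.
\end{assumption}

Write $\delta=s_1s_2\max_jl_j$, $\kappa=\max_{1\le h\le k_0}\|\bSigma_x(h)\|_2$ and $\nu_n=\max_{|h|\le m}\max_{k,l}\|\bSigma_{y,k,l}(h)\|_2$. In this subsection and the next,
\begin{equation}\label{rates}
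\zeta_n=\kappa u^{1-\iota}\delta+u^{2(1-\iota)}\delta^2,\qquad
\delta_n\asymp\nu_ng_n^{-1}\zeta_n+v^{1-\iota}\delta,
\end{equation}
and the thresholds satisfy
\begin{equation}\label{floor}
u\ge M(n^{-1}\log q)^{1/2},\qquad v\ge M\{n^{-1}\log (pq)\}^{1/2}.
\end{equation}
Here $M$ is a sufficiently large constant, determined by $k_0$, $m$ and the moment and mixing assumptions. Fix any $\beta$ with $1<\beta<\beta_0:=(a+1)\gamma/(a+\gamma)$, which is the range allowed in the source, and put
\[
\vartheta_n=q^{2/\beta}n^{-(\beta-1)/\beta},\qquad \theta_n=(pq)^{2/\beta}n^{-(\beta-1)/\beta}.
\]

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold and $pq=o(n^{(\beta-1)/2})$. Let
$u\asymp\vartheta_n\vee(n^{-1}\log q)^{1/2}$ and $v\asymp\theta_n\vee\{n^{-1}\log(pq)\}^{1/2}$ satisfy (\ref{floor}).

(i) Under Assumption \ref{a5} and (\ref{signal}), $P(\wh E=E)\to1$.

(ii) $\max_j\rho_jD_j=O_p(\zeta_n)$.
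\end{theorem}

If $(n^{-1}\log q)^{1/2}=O(\vartheta_n)$, then $u\asymp\vartheta_n$ and $v\asymp\theta_n$, which are the printed thresholds and give the printed rate. If $(n^{-1}\log q)^{1/2}=o(\vartheta_n)$, then (\ref{floor}) is automatic for large $n$.

\subsection{Asymptotic properties for exponentially growing dimensions}

\begin{assumption}\label{a6}
For some $r_1\in(0,2]$ and $K_2,K_3>0$, all entries satisfy $P(|y_{ki}^t-\E y_{ki}^t|>x)\le K_2\exp(-K_3x^{r_1})$ for $x>0$.
\end{assumption}
\begin{assumption}\label{a7}
For some $r_2\in(0,1]$ and $K_4>0$, $\alpha(k)\le\exp(-K_4k^{r_2})$ for $k\ge1$.
\end{assumption}

Assumption \ref{a6} is the single-entry case of the corresponding assumption in the source. Let $\gamma_1^{-1}=2r_1^{-1}+r_2^{-1}$.

\begin{theorem}\label{t3}
Let Assumptions \ref{a3}, \ref{a6} and \ref{a7} hold and $\log(pq)=o(n^{\gamma_1/(2-\gamma_1)})$. Let $u\asymp(n^{-1}\log q)^{1/2}$ and $v\asymp\{n^{-1}\log(pq)\}^{1/2}$ satisfy (\ref{floor}).

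(i) Under Assumption \ref{a5} and (\ref{signal}), $P(\wh E=E)\to1$.

(ii) $\max_j\rho_jD_j=O_p\{\kappa(n^{-1}\log q)^{(1-\iota)/2}\delta+(n^{-1}\log q)^{1-\iota}\delta^2\}$.
\end{theorem}

\begin{remark}\label{rm:read}
We have read the hypotheses of \cite{gao2020} as the proofs there use them. The constant in a threshold is taken large enough, as in \cite{bickel2008}. The other points concern part (i) only. The variances in (\ref{Lhat}) are at lag zero, and their population values are bounded below, as the source's (A.10) requires. The maximum defining $\chi_n$ includes $L_{d-1}/L_d$, as in its proof of Theorem 1. Assumption \ref{a5} covers all pairs of rows and all lags in (\ref{Lhat}), as its Lemma 4 requires. Finally $1\le d<q_0$, since $\wh d$ takes no other values.
\end{remark}

\subsection{Necessity of the two corrections}

\begin{proposition}\label{prop}
Let $k_0=m=1$ and let $p=p_n$ be arbitrary. The sequences of models below are Gaussian and satisfy Assumptions \ref{a1}--\ref{a7}, for every admissible $\gamma$ and $a$, with $\iota=0$ and bounded $\delta,\kappa,\nu_n$.

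(i) Let $q=q_n\ge2$ with $\log q=o(n)$. For every estimator of the line $\cM(\bA_1)$ there is a sequence of models with $l_1=1$ and $\rho_1\ge1/12$ along which its error is not $o_p\{(n^{-1}\log q)^{1/2}\}$.

(ii) There are two sequences of models with $q=4$, simple eigenvalues and $\varpi_n=1/64$, whose eigenvector graphs have $L_d\ge1/8$ and $\chi_n\le3$, such that no estimator satisfies $P(\wh E=E)\to1$ along both.
\end{proposition}

By (i), the printed Theorem 2(ii) fails for all admissible dimensions with $\vartheta_n=o\{(n^{-1}\log q)^{1/2}\}$, for example when $\beta>2$ and $q=o(n^{(\beta-2)/4})$. By (ii), the printed Theorems 2(i) and 3(i), which pair the eigenvector graph with the gap $\varpi_n$, fail as well. That pairing is covered by our theorems whenever the two versions of $g_n$ have the same order.

\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
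\setcounter{equation}{0}

Constants $C$ do not depend on $n$ and may differ between occurrences. We use the covariance inequality (\citealp{davydov1968}; \citealp[Theorem A.5 and Corollary A.2]{hall1980}): if $\xi$ and $\xi'$ are measurable for two $\sigma$-fields with mixing coefficient at most $\alpha$, then
\begin{equation}\label{cov}
|\Cov(\xi,\xi')|\le8\alpha^{1-2/\gamma}\|\xi\|_{L^\gamma}\|\xi'\|_{L^\gamma},\qquad 2<\gamma\le\infty .
\end{equation}

\begin{lemma}\label{lm:max}
Consider $N=N_n\ge2$ centered sequences $(\xi_{it})_{1\le t\le n}$, each with mixing coefficients at most $\alpha_k$, where $\alpha_0=1$. Suppose that, for constants $K,c>0$, one of the following holds.

(a) $\E|\xi_{it}|^\gamma\le K$ and $\alpha_k\le Kk^{-a}$ for $k\ge1$, with $\gamma,a,\beta$ as in Theorem \ref{t2}.

(b) $\E\exp(c|\xi_{it}|^r)\le K$ and $\alpha_k\le K\exp(-ck^{r_2})$ for $k\ge1$, with $r,r_2\in(0,1]$ and $(\log N)^{2/r+2/r_2-1}=o(n)$.

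\noindent Then there is $M_0$, depending only on these constants, such that for each $x\ge1$
\[
P\Big(\max_i\Big|\frac1n\sum_{t=1}^n\xi_{it}\Big|>x\big\{M_0(n^{-1}\log N)^{1/2}+w_n\big\}\Big)\le2N^{-x}+o(1).
\]
Here $w_n$ is nonrandom, with $w_n=o\{(nN)^{1/\beta}/n\}$ in case (a) and $w_n=0$ in case (b).
\end{lemma}

\noindent{\bf Proof.} Set $\gamma=4$ in case (b), so that $\sum_k\alpha_k^{1-2/\gamma}\le C$ in both cases. Take one sequence $(\xi_t)$, numbers $\lambda,b>0$ and an integer $\ell\ge1$. Let
\[
z_t=\xi_t1_{\{|\xi_t|\le b\}}-\E\,\xi_t1_{\{|\xi_t|\le b\}},\qquad\text{so that }|z_t|\le2b .
\]
Cut $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $\ell$, the last possibly shorter. Put $U_j=\sum_{t\in I_j}z_t$ and $F_j=\exp(\lambda\sum_{t\in I_j}|z_t|)$. In Step 3 we choose $\lambda,b,\ell$ so that, for large $n$ and uniformly over the $N$ sequences,
\begin{gather}
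\|z_tF_j\|_{L^\gamma}\le C\qquad(t\in I_j),\label{need1}\\
\pi_n:=\ell^{-1}\alpha_\ell\, e^{2\lambda\ell b}+\lambda\max_t\E|\xi_t|1_{\{|\xi_t|>b\}}=o\{(nN)^{-1}\}.\label{need2}
\end{gather}

\emph{Step 1: one block.} Number the times in $I_j$ from $1$, and let $Q_t=e^{\lambda(z_1+\dots+z_t)}$ and $Q_0=1$. Convexity gives $Q_t-Q_{t-1}\le\lambda z_tQ_t$, and the mean value theorem gives $|Q_s-Q_{s-1}|\le\lambda|z_s|F_j$. As $z_t$ is centered, (\ref{cov}) and (\ref{need1}) yield
\begin{align}
\E e^{\lambda U_j}-1&\le\lambda\sum_t\E z_tQ_t=\lambda\sum_{s\le t}\Cov(Q_s-Q_{s-1},z_t)\notag\\
&\le C\lambda^2\sum_{s\le t}\alpha_{t-s}^{1-2/\gamma}\le C\lambda^2|I_j|.\label{block}
\end{align}

\emph{Step 2: all blocks.} Let $\phi_j=\E(e^{\lambda U_j}\mid U_1,\dots,U_{j-2})$, with no conditioning for $j\le2$, and let $Z=\sum_j(\lambda U_j-\log\phi_j)$. By successive conditioning, the product of $e^{\lambda U_j}/\phi_j$ over odd $j$ has mean one, and so does the product over even $j$. The Cauchy--Schwarz inequality gives $\E e^{Z/2}\le1$. From $\log\phi_j\le\phi_j-1$ and (\ref{block}),
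\[
\lambda\sum_t\xi_t\le Z+C\lambda^2n+V,\qquad V=\sum_j|\phi_j-\E\phi_j|+\lambda\sum_t|\xi_t-z_t| .
\]
The terms with $j\le2$ vanish. There are at most $n/\ell$ other blocks, and for these (\ref{cov}) with exponent $\infty$ gives
\[
\E|\phi_j-\E\phi_j|=\Cov\{\textnormal{sign}(\phi_j-\E\phi_j),e^{\lambda U_j}\}\le8\alpha_\ell\, e^{2\lambda\ell b}.
\]
Hence $\E V\le8n\pi_n$. By Markov's inequality, $P(V>1)=o(1/N)$ and $P(Z>4x\log N)\le N^{-2x}$. Apply this to the $N$ sequences and their negatives, and note that $1\le2\log N$. Outside an event of probability at most $2N^{-x}+o(1)$,
\begin{equation}\label{master}
\max_i\Big|\frac1n\sum_t\xi_{it}\Big|\le\frac{6x\log N}{n\lambda}+C\lambda .
\end{equation}

\emph{Step 3: the parameters.} In case (a), fix $\beta'\in(\beta,\beta_0)$ and take
\[
\lambda^{-1}=(n/\log N)^{1/2}+(nN)^{1/\beta'},\qquad b=\lambda^{-a/(a+\gamma)},\qquad \ell=\lceil\lambda^{-\gamma/(a+\gamma)}\rceil .
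\]
Then $\lambda\le1$ and $\lambda\ell b\le2$, so $F_j\le e^4$ and (\ref{need1}) holds. Also
\[
\pi_n\le C(\ell^{-a-1}+\lambda b^{1-\gamma})\le C\lambda^{\beta_0}\le C(nN)^{-\beta_0/\beta'},
\]
which gives (\ref{need2}). Now (\ref{master}) gives the claim with $w_n=6(\log N)(nN)^{1/\beta'}/n$.

In case (b), put $H=(4/c)\log(nN)$ and take
\[
\lambda=(n^{-1}\log N)^{1/2},\qquad b=H^{1/r},\qquad \ell=\lceil H^{1/r_2}\rceil .
\]
The number $\eta=\lambda\ell b/H$ satisfies $\eta^2\le CH^{2/r+2/r_2-1}/n\to0$. Since $r\le1$, we have $y\le(b/H)y^r$ for $0\le y\le b$. Therefore $\lambda\ell|z_t|\le\eta(|\xi_t|^r+\E|\xi_t|^r)$. Once $8\eta\le c$, Jensen's inequality gives
\[
\E F_j^8\le\frac1{|I_j|}\sum_{t\in I_j}\E e^{8\lambda\ell|z_t|}\le K^2 .
\]
Thus $\|z_tF_j\|_{L^4}\le\|z_t\|_{L^8}\|F_j\|_{L^8}\le C$, which is (\ref{need1}). Next, $\E|\xi_t|1_{\{|\xi_t|>b\}}\le CP(|\xi_t|>b)^{1/2}\le Ce^{-cH/2}$. So $\pi_n\le C(e^{-cH+2\eta H}+e^{-cH/2})\le C(nN)^{-2}$, which is (\ref{need2}). Again (\ref{master}) gives the claim. $\Box$

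\begin{remark}
Case (b) uses $r\le1$, which corresponds to $r_1\le2$ in Assumption \ref{a6}. The inequality of \cite{mpr2011} also covers larger $r$ and weaker forms of dependence, and we do not reprove it in that generality.
\end{remark}

Write
\[
\Delta_1=\max_{1\le h\le k_0}\|T_u(\wh\bSigma_y(h))-\bSigma_y(h)\|_2,\qquad
\Delta_2=\max_{|h|\le m}\max_{k,l}\|T_v(\wh\bSigma_{y,k,l}(h))-\bSigma_{y,k,l}(h)\|_2 .
\]

\begin{lemma}\label{lm:cov}
In the setting of Theorem \ref{t1}, $\Delta_1$ and $\Delta_2$ are $O_p(n^{-1/2})$. In the setting of Theorem \ref{t2} or \ref{t3}, $\Delta_1=O_p(u^{1-\iota}\delta)$, and under Assumption \ref{a5} also $\Delta_2=O_p(v^{1-\iota}\delta)$.
\end{lemma}

\noindent{\bf Proof.} \emph{Step 1: the entries.} We may take $\E\bY_t=\mathbf 0$ and $0\le h\le k_0\vee m$. Let $\mu$ be the largest modulus of the $O(pq)$ averages $n^{-1}\sum_{t\le n-h}y_{ki}^t$ and $n^{-1}\sum_{t>h}y_{ki}^t$. Expanding the product shows that entry $(i,j)$ of $\wh\bSigma_{y,k,l}(h)-\bSigma_{y,k,l}(h)$ differs by at most $3\mu^2+C/n$ from
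\[
\frac1n\sum_{t=1}^{n-h}\xi_t,\qquad \xi_t=y_{ki}^{t+h}y_{lj}^t-\E\, y_{ki}^{t+h}y_{lj}^t .
\]
The same holds for $\wh\bSigma_y(h)-\bSigma_y(h)$, with $\xi_t$ averaged over $k=l$. In both cases
\begin{equation}\label{mom}
\|\xi_t\|_{L^s}\le2\sup_{k,i,t}\|y_{ki}^t\|_{L^{2s}}^2\qquad(s\ge1),
\end{equation}
and the mixing coefficients of $(\xi_t)$ are bounded by those of $(\bY_t)$ shifted by $h$. In the setting of Theorem \ref{t1}, (\ref{cov}) shows that each of these finitely many averages has variance $O(1/n)$. This proves the first claim.

In the other settings, pad the sequences $(\xi_t)$ and $(y_{ki}^t)$ with zeros to length $n$. Under Assumptions \ref{a1} and \ref{a4} they satisfy Lemma \ref{lm:max}(a). Under Assumption \ref{a6} we have $\|y_{ki}^t\|_{L^s}\le Cs^{1/r_1}$, so $\|\xi_t\|_{L^s}\le Cs^{2/r_1}$ by (\ref{mom}). Expanding the exponential gives the moment condition of Lemma \ref{lm:max}(b) with $r=r_1/2$. Its mixing condition follows from Assumption \ref{a7}, and its growth condition holds because $2/r+2/r_2-1=(2-\gamma_1)/\gamma_1$.

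Lemma \ref{lm:max} with $N\asymp pq$ gives $\mu^2=O_p\{n^{-1}\log(pq)+\theta_n\vartheta_n\}$, where the second term occurs only for Theorem \ref{t2}. There $\theta_n\to0$, and in both theorems $\log(pq)=o(n^{1/2})$. So $3\mu^2+C/n=o_p(u\wedge v)$. Let $e_1$ and $e_2$ be the largest entrywise errors, before thresholding, of the matrices in $\Delta_1$ and $\Delta_2$. Lemma \ref{lm:max} with $N=k_0q^2$ and $N=(m+1)p^2q^2$ now gives $e_1=O_p(u)$ and $e_2=O_p(v)$. With $x=1$ and $M$ large in (\ref{floor}), it also gives
\begin{equation}\label{event}
P(e_1\le u/2,\ e_2\le v/2)\to1\qquad\text{if }q\to\infty .
\end{equation}

\emph{Step 2: thresholding.} By passing to subsequences, we may assume that $q$ is bounded or tends to infinity. If $q$ is bounded, then $\Delta_1\le q(u+e_1)=O_p(u)$ and likewise $\Delta_2=O_p(v)$. This suffices, since $u,v\to0$ and $\delta\ge1$.

If $q\to\infty$, work on the event in (\ref{event}). Let $\sigma$ be an entry of $\bSigma_y(h)=(\sigma_{ij})$ and $\wh\sigma$ its estimate. If $\wh\sigma$ is kept, the error is at most $u/2\le|\sigma|$. If it is removed, the error is $|\sigma|\le2u$. Hence
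\begin{equation}\label{thr}
|T_u(\wh\sigma)-\sigma|\le\min(|\sigma|,2u)\le(2u)^{1-\iota}|\sigma|^\iota .
\end{equation}
The entries $\omega_{rs}$ of $\bSigma_x(h)$ have modulus at most one, by the Cauchy--Schwarz inequality and (\ref{model}). Since $\bSigma_y(h)=\bA\bSigma_x(h)\bA^\T$ and $|\cdot|^\iota$ is subadditive,
\[
\sum_j|\sigma_{ij}|^\iota\le\sum_r|a_{ir}|^\iota\sum_s|\omega_{rs}|^\iota\sum_j|a_{js}|^\iota\le s_2\,(\max_jl_j)\,s_1=\delta,
\]
and similarly for columns. The operator norm is at most the largest absolute row or column sum, so (\ref{thr}) gives $\Delta_1\le(2u)^{1-\iota}\delta$. Under Assumption \ref{a5}, the same calculation for $\bA\bSigma_{x,k,l}(h)\bA^\T$ gives $\Delta_2\le Cv^{1-\iota}\delta$. $\Box$

\begin{lemma}\label{lm:eig}
Let $\bP$ project onto a sum of eigenspaces of $\bW_y$. Suppose that their eigenvalues $(\lambda_i)_{i\in G}$ are at distance at least $\rho>0$ from the others. Let $\bV=(\bv_i)_{i\in G}$ be an orthonormal basis of the range of $\bP$ nearest to $\wh\bV=(\wh\bv_i)_{i\in G}$ in Frobenius norm. Then, with $\Delta=\|\wh\bS-\bW_y\|_2$,
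\[
\|(\bI_q-\bP)\wh\bv_i\|_2\le2\Delta/\rho,\qquad \|\wh\bv_i-\bv_i\|_2\le3\Delta/\rho\qquad(i\in G).
\]
\end{lemma}

\noindent{\bf Proof.} Expand $\wh\bv_i$ in an eigenbasis of $\bW_y$ and use Weyl's inequality $|\wh\lambda_i-\lambda_i|\le\Delta$. This gives
\[
\rho\|(\bI_q-\bP)\wh\bv_i\|_2\le\|(\bW_y-\lambda_i\bI_q)\wh\bv_i\|_2
=\|(\bW_y-\wh\bS)\wh\bv_i+(\wh\lambda_i-\lambda_i)\wh\bv_i\|_2\le2\Delta .
\]
A nearest basis maximizes the trace of $\bH=\bV^\T\wh\bV$, so $\bH$ is symmetric and nonnegative definite by the polar decomposition. As $\bH^2=\wh\bV^\T\bP\wh\bV\preceq\bI$, we have $\bH\succeq\bH^2$. Therefore
\[
\|\wh\bv_i-\bv_i\|_2^2=2-2\bH_{ii}\le2-2(\bH^2)_{ii}=2\|(\bI_q-\bP)\wh\bv_i\|_2^2\le8\Delta^2/\rho^2.\quad\Box
\]

\noindent{\bf Proof of Theorems \ref{t1}--\ref{t3}.} For Theorem \ref{t1}, set $\zeta_n=n^{-1/2}$ and note that $\kappa$ and $\nu_n$ are bounded. In all three theorems, $\|\bSigma_y(h)\|_2\le\kappa$ for $1\le h\le k_0$, so Lemma \ref{lm:cov} gives
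\[
\Delta\le k_0(2\kappa\Delta_1+\Delta_1^2)=O_p(\zeta_n).
\]

(i). Apply Lemma \ref{lm:eig} to each eigenspace in the eigenvector version, and to each $\cM(\bA_j)$ in the block version. In both, $\max_i\|\wh\bv_i-\bv_i\|_2\le3\Delta/g_n$. So, simultaneously for all indices,
\[
|\wh c_{ij,kl}(h)-c_{ij,kl}(h)|\le\Delta_2+6\nu_n\Delta/g_n=O_p(\delta_n).
\]
Work on the event in (\ref{signal}). There $\ve_n\le L_d\le1\le\chi_n$, so $\delta_n=o(\ve_n)$ and $\delta_n\to0$. The population variances are at least $c_0$. Each ratio in (\ref{Lhat}) therefore equals $\{\varrho+O_p(\delta_n)\}\{1+O_p(\delta_n)\}$ uniformly, where $\varrho\in[0,1]$ is its population value. Hence
\[
e:=\max_{i<j}|\wh L(i,j)-L(i,j)|=O_p(\delta_n),
\]
and the sorted values also satisfy $|\wh L_j-L_j|\le e$. With probability tending to one, $e<\ve_n/2$. Then the $d$ largest values of $\wh L(i,j)$ are those of the pairs in $E$, and
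\[
R_j\le\frac{3L_j/2}{L_{j+1}/2}\le3\chi_n\ \ (j<d),\qquad
R_d\ge\frac{\ve_n/2}{e+C_0\delta_n},\qquad
R_j\le1+\frac{e}{C_0\delta_n}\ \ (j>d).
\]
Thus $\max_{j\ne d}R_j/\chi_n=O_p(1)$, while $R_d/\chi_n\to\infty$ in probability by (\ref{signal}). It follows that $P(\wh d=d,\ \wh E=E)\to1$.

(ii). Lemma \ref{lm:eig} with $\bP=\bA_j\bA_j^\T$ gives, for every $j$,
\[
\rho_j^2D_j^2=\frac{\rho_j^2}{l_j}\sum_{i\in G_j}\|(\bI_q-\bP)\wh\bv_i\|_2^2\le4\Delta^2 .
\]
So $\max_j\rho_jD_j\le2\Delta=O_p(\zeta_n)$. $\Box$

\bigskip
The remaining argument justifies the two corrections and is not used above.

\medskip
\noindent{\bf Proof of Proposition \ref{prop}.} Let all rows of $\bY_t$ equal one centered stationary Gaussian series, with autocovariance $\bI_q$ at lag zero, $\bB$ at lag one and zero at higher lags, where $\|\bB\|_2\le1/3$. The covariance matrix of any $n$ consecutive values of that series has its spectrum in $[1/3,5/3]$, so the series exists. It is $1$-dependent and satisfies all the moment and mixing assumptions, and $\bW_y=\bI_q+\bB\bB^\T$. By the spectral bound and the formula for Gaussian laws, the Kullback--Leibler divergence between two such samples satisfies
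\begin{equation}\label{kl}
\textnormal{KL}(\bB,\bB')\le Cn\|\bB-\bB'\|_F^2 .
\end{equation}
Let $\be_1,\dots,\be_q$ be the coordinate vectors.

(i). Take groups of size one and $\bSigma_x(1)=\bB_0=\textnormal{diag}(1/3,b_2,\dots,b_q)$, with distinct $b_j\in(0,1/6)$. Let $\bA$ be the identity or one of the $J=2(q-1)$ rotations through $\pm\varphi$ in a plane spanned by $\be_1$ and $\be_j$, where $\varphi=c(n^{-1}\log q)^{1/2}$. Then $\bB=\bA\bB_0\bA^\T$, $\rho_1\ge1/12$, and we may take $\delta=4$. For large $n$, the $J+1$ lines $\cM(\bA_1)$ are at mutual distance at least $\sin\varphi$ in the metric $D$. By (\ref{kl}), $\textnormal{KL}(\bB,\bB_0)\le Cc^2\log q\le(\log J)/16$ if $c$ is small.

We use the following case of \citet[Theorem 2.5]{tsybakov2009}. Suppose that $J+1\ge3$ parameters are at mutual distance at least $2s$, and that each law has divergence at most $(\log J)/16$ from the first. Then any estimator errs by at least $s$ with probability at least $1/5$ under one of them. Taking $2s=\sin\varphi$ proves (i). The bound also covers every permutation of $\wh\bGamma_y$. Indeed, a column that is consistent for $\cM(\bA_1)$ is, with probability tending to one, the column nearest to the axis of $\be_1$, and the latter is an estimator.

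(ii). Take $\bA=\bI_4$, the groups $\{1,2,3\}$ and $\{4\}$, and, for $n\ge3$,
\[
\bB=(\bI_4+n^{-1}\bw\bw^\T)\big(\tfrac14\be_1\be_2^\T+\tfrac14\be_2\be_3^\T+\tfrac18\be_4\be_4^\T\big),\qquad
\bw=\be_1\ \text{ or }\ \bw=(\be_1+\be_2)/\sqrt2 .
\]
Let $\bw'$ be a unit vector orthogonal to $\bw$ in the span of $\be_1$ and $\be_2$. The matrix $\bB\bB^\T$ has eigenvectors $\bw,\bw',\be_4,\be_3$, with eigenvalues $(1+1/n)^2/16$, $1/16$, $1/64$ and $0$. So $\varpi_n=1/64$. Also $L(i,j)=|\bv_i^\T\bB\bv_j|\vee|\bv_j^\T\bB\bv_i|$. For the first choice of $\bw$, the edges are $\{\be_1,\be_2\}$ and $\{\be_2,\be_3\}$. For the second, they are the three pairs from $\bw,\bw',\be_3$. All nonzero values $L(i,j)$ lie in $[1/8,1/3]$.

The two graphs thus have different numbers of edges. By (\ref{kl}) and Pinsker's inequality, the total variation distance between the two samples is $O(n^{-1/2})$. No estimator can therefore recover both graphs with probability tending to one. $\Box$

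\end{document}
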